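# The Exact Worst-Case Bias of Averaged Constant-Step Row-Action Methods for Constrained and Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized Kaczmarz step followed by a Euclidean projection or proximal map, with norm-proportional sampling and a constant stepsize $\eta\in(0,2)$. For convex constraints and $\eta<1$, Leplat, Dong, and Yin bound the limiting objective gap of the averaged iterate by $\eta/(1-\eta)$ times the least-squares loss at the solution. We determine the best possible constant. For constraints it is $4/(2-\eta)^2-1$. It is approached by explicit nonnegative least-squares problems of growing size, and by $3\times3$ systems on the exponential cone. For nonnegative convex regularizers it is $\eta/(1-\eta)$ when $\eta\le1/2$ and $\eta/(\sqrt2-\sqrt\eta)^2$ when $\eta\ge1/2$. Both values are approached by Lasso problems of growing size. Finally, for constrained problems with $n$ unknowns, full column rank, and normalized optimal residuals of equal magnitude, the worst case falls short of the first constant by $\Theta(n^{-1/2})$ at fixed $\eta$. The upper bound for constraints adapts a classical online-learning argument. The matching examples are the main contribution.

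## 1. Introduction

Structured least-squares problems can be written as

$$
\min_{x\in\mathbb R^n}F(x):=\Phi(x)+R(x),\qquad \Phi(x)=\tfrac12\|Ax-y\|^2, \tag{1.1}
$$

where $R$ is a convex regularizer or the indicator $\iota_C$ of a closed convex set. A primal row-action method samples a row $a_i^\top$ with probability $\|a_i\|^2/\|A\|_F^2$ and applies

$$
x_{k+1}=T_{i_k}(x_k),\qquad
T_i(x)=\operatorname{prox}_{\eta\beta R}\Bigl(x-\eta\,\frac{a_i^\top x-y_i}{\|a_i\|^2}\,a_i\Bigr),\qquad \beta=\|A\|_F^{-2}. \tag{1.2}
$$

The factor $\beta$ puts $R$ on the scale of the row step. For $R=\iota_C$, this is the projected randomized Kaczmarz method.

When the optimal residual is nonzero, the iterates typically keep fluctuating. The usual remedy is the average $\bar x_K=K^{-1}\sum_{k<K}x_k$. For $R=0$, averaging removes the error [7]. For $R=\iota_C$ and $0<\eta<1$, Leplat, Dong, and Yin [11, Section 5.3] prove

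$$
\mathbb E\,\Phi(\bar x_K)-\Phi(x^\star)\le
\frac{\|A\|_F^2\|x_0-x^\star\|^2}{2\eta(1-\eta)K}+\frac{\eta}{1-\eta}\,\Phi(x^\star). \tag{1.3}
$$

Their proof bounds the losses of the individual iterates and then uses convexity. It takes no advantage of cancellation in the average. One might therefore hope for a much smaller last term. The bound also excludes the standard stepsize $\eta=1$.

We find the exact coefficient of this term. In the worst case, averaging gains nothing. For instance, take $\eta=1$ and

$$
C=\mathbb R^n_+,\qquad A=\tfrac12n^{-2/3}\mathbf 1\mathbf 1^\top-I,\qquad y=-\tfrac12\mathbf 1 .
$$

From every feasible starting point, including the solution, the averages converge to a point whose loss is $4-o(1)$ times optimal as $n\to\infty$. No convex constraint gives a factor above $4$.

**Contribution and outline.** We prove four results for each fixed $\eta\in(0,2)$.

1. The exact coefficient for convex constraints is $4/(2-\eta)^2-1$. It is already the supremum over nonnegative least squares (NNLS).
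2. The same supremum is obtained with three equations, three unknowns, and one fixed cone.
3. Nonnegative convex regularizers have a larger coefficient, which is the supremum over Lasso problems. It equals the coefficient in (1.3) for $\eta\le1/2$ and changes form at $\eta=1/2$.
4. For constrained problems of full column rank, nearly extremal examples need a large dimension or an unbalanced residual. For balanced residuals, the deficit has exact order $n^{-1/2}$.

Earlier work is discussed in Section 2, and notation is fixed in Section 3. The main theorems are stated in Section 4 and proved in Section 5. Section 6 lists what remains open. Three technical arguments are deferred to the appendices.

## 2. Related work and positioning

### 2.1. Noisy Kaczmarz methods and averaging

Randomized Kaczmarz converges linearly on consistent systems [14] and reaches a noise-dependent horizon on inconsistent ones [13]. Constant-step averaging converges for unconstrained least squares [2]. Epperly, Goldshlager, and Webber establish this for the Kaczmarz step [7]. Projected variants are studied in [11, 15].

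Flammarion and Bach [8] point out that averaged projected stochastic gradient descent with a constant stepsize need not converge to the solution, even for quadratics. They obtain convergence with dual averaging, under moment and stepsize conditions. Thus the existence of a bias is known.

### 2.2. Upper bounds from online and stochastic optimization

The factor $4/(2-\eta)^2$ goes back to the analysis of the Widrow–Hoff rule by Cesa-Bianchi, Long, and Warmuth [3]. Our upper bound for constraints is their argument with a projection added. Their setting is cumulative loss on an adversarial sequence. Lower bounds in that setting do not apply to independently sampled rows or to the averaged iterate.

Ergodic bounds for unconstrained smooth stochastic gradient descent with large steps appear in [1, 4]. Our upper bound for regularizers uses similar elementary inequalities.

### 2.3. Positioning of the present work

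To our knowledge, matching examples for (1.2) were not previously known for either constraints or regularizers. They must have almost deterministic residuals, since any fluctuation is removed by averaging. Yet they must retain almost all the energy of the random steps.

We give two main constructions. The first turns the coordinates into lightly loaded queues and uses moment identities in the style of Kingman [10]. The second uses a very flat part of the exponential cone. This flatness is known from the error-bound analysis of Lindstrom, Lourenço, and Pong [12].

## 3. Preliminaries

### 3.1. Rows, residuals, and optimality

All vector norms are Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The rows of $A\in\mathbb R^{m\times n}$ are nonzero. The indices $i_k$ are independent, with probabilities $p_i=\beta\|a_i\|^2$. The function $R:\mathbb R^n\to[0,\infty]$ is proper, closed, and convex. We assume that $F$ has a minimizer $x^\star$ and that $x_0\in\operatorname{dom}R$. Set

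$$
\rho(x)=Ax-y,\qquad r=\rho(x^\star),\qquad \hat a_i=\frac{a_i}{\|a_i\|^2},\qquad \theta=\frac{2}{2-\eta}.
$$

Optimality means $-A^\top r\in\partial R(x^\star)$. Hence

$$
F(x)-F(x^\star)\ge\tfrac12\|\rho(x)-r\|^2. \tag{3.1}
$$

In particular, $r$ does not depend on the choice of minimizer. For every $\zeta\in\mathbb R^m$, direct summation gives the oracle identities used in [11]:

$$
\mathbb E_i[\zeta_i\hat a_i]=\beta A^\top\zeta,\qquad \mathbb E_i\|\zeta_i\hat a_i\|^2=\beta\|\zeta\|^2. \tag{3.2}
$$

Since proximal maps are nonexpansive,

$$
\|T_ix-T_ix'\|^2\le\|x-x'\|^2-\eta(2-\eta)\frac{(a_i^\top(x-x'))^2}{\|a_i\|^2}. \tag{3.3}
$$

### 3.2. The stationary regime

The next lemma is a standard contraction argument [5, 6].

**Lemma 3.1 (Limit of the averages).** *Let $A$ have full column rank, and set $\chi=(1-\eta(2-\eta)\beta\sigma_{\min}(A)^2)^{1/2}<1$. Then (1.2) has a unique invariant law $\pi$ with finite second moment. If $X\sim\pi$ and $x_\infty=\mathbb EX$, then*

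$$
\|\mathbb Ex_k-x_\infty\|\le\chi^k\|x_0-X\|_{L^2}. \tag{3.4}
$$

*Moreover, $\bar x_K\to x_\infty$ in mean square, and $\liminf_K\mathbb EF(\bar x_K)\ge F(x_\infty)$.*

*Proof.* Average (3.3) over $i$. This shows that one step contracts the quadratic Wasserstein distance by $\chi$. The fixed-point theorem gives $\pi$, the bound (3.4), and $\sup_k\mathbb E\|x_k\|^2<\infty$. Applying (3.4) conditionally on $x_k$ gives

$$
|\mathbb E\langle x_k-x_\infty,\,x_{k+l}-x_\infty\rangle|=O(\chi^l)
$$

uniformly in $k$. This proves mean-square convergence. The last claim follows from Jensen's inequality and lower semicontinuity. ∎

The last claim also holds for any deterministic convex weights under which the weight of each fixed iterate tends to zero. All our examples have full column rank. Their lower bounds therefore cover tail averages and the last iterate as well.

## 4. Worst-case formulation and the two exact constants

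For a class $\mathcal P$ of problems (1.1), define

$$
\Gamma_{\mathcal P}(\eta)=\sup\ \limsup_{K\to\infty}\frac{\mathbb EF(\bar x_K)-F(x^\star)}{\Phi(x^\star)} .
$$

The supremum runs over problems in $\mathcal P$ with $\Phi(x^\star)>0$ and over starting points.

**Theorem 4.1 (Constraints).** *Let $0<\eta<2$. Then*

$$
\Gamma_{\mathcal P}(\eta)=\theta^2-1=\frac{4}{(2-\eta)^2}-1
$$

*for each of the following classes:*

1. *all problems with $R=\iota_C$;*
2. *NNLS problems of arbitrary size;*
3. *problems with $A\in\mathbb R^{3\times3}$ constrained to the exponential cone (5.8).*

**Theorem 4.2 (Regularizers).** *Let $0<\eta<2$. For the class of all proper closed convex $R\ge0$, and for the subclass of Lasso problems $R=\lambda\|\cdot\|_1$ with arbitrary size and $\lambda>0$,*

$$
\Gamma_{\mathcal P}(\eta)=\psi(\eta):=
\begin{cases}
\dfrac{\eta}{1-\eta}, & 0<\eta\le\frac12,\\[2ex]
\dfrac{\eta}{(\sqrt2-\sqrt\eta)^2}, & \frac12\le\eta<2.
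\end{cases}
$$

Table 1 evaluates these constants at $\eta=1$ and at the two fixed stepsizes of the NNLS experiment in [11].

*Table 1. Coefficient of $\Phi(x^\star)$ in the limiting gap.*

| Setting | $\eta=0.2$ | $\eta=0.9$ | $\eta=1$ |
|---|---|---|---|
| Bound (1.3) | $0.25$ | $9$ | not covered |
| Exact, constraints | $0.235$ | $2.306$ | $3$ |
| Exact, regularizers | $0.25$ | $4.153$ | $3+2\sqrt2$ |

The three-dimensional examples put the noise on a rarely sampled row. To measure this effect, define for $r\ne0$

$$
\Lambda=\max_i\frac{|r_i|/\|a_i\|}{\|r\|/\|A\|_F}\ge1 .
$$

We call the residual *balanced* if $\Lambda=1$. This means that all the ratios $|r_i|/\|a_i\|$ are equal.

**Theorem 4.3 (Dimension and balance).** *Let $0<\eta<2$.*

*(a) If $R=\iota_C$, $r\neq0$, and $A$ has full column rank $n$, then*

$$
\Phi(x_\infty)\le\theta^2\Bigl(1-\frac{\eta^2}{30\,\Lambda\sqrt n}\Bigr)\Phi(x^\star).
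$$

*(b) There is a constant $C_\eta$ such that, for all large $n$, some problem as in (a) has $\Lambda=1$ and*

$$
\Phi(x_\infty)\ge\bigl(\theta^2-C_\eta n^{-1/2}\bigr)\Phi(x^\star).
$$

## 5. Convergence analysis and extremal examples

Section 5.1 proves the upper bounds in Theorems 4.1 and 4.2. Section 5.2 gives a way to identify the limiting residual, which we apply to NNLS and the Lasso. Sections 5.5 and 5.6 treat the role of the dimension.

### 5.1. A common one-step inequality

**Proposition 5.1.** *Fix $x$, and write $\rho=\rho(x)$, $x^+=T_ix$, and $\nu=x-\eta\rho_i\hat a_i-x^+$. Then*

$$
\langle\rho,\rho-r\rangle-\frac\eta2\|\rho\|^2+\mathbb E_iR(x^+)-R(x^\star)
\le\frac{\|x-x^\star\|^2-\mathbb E_i\|x^+-x^\star\|^2-\mathbb E_i\|\nu\|^2}{2\eta\beta}. \tag{5.1}
$$

*Proof.* We have $\nu\in\eta\beta\,\partial R(x^+)$. Therefore

$$
\|x-\eta\rho_i\hat a_i-x^\star\|^2\ge\|x^+-x^\star\|^2+\|\nu\|^2+2\eta\beta\bigl(R(x^+)-R(x^\star)\bigr).
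$$

Expand the left side and use (3.2). ∎

The first two terms in (5.1) satisfy

$$
\langle\rho,\rho-r\rangle-\frac\eta2\|\rho\|^2
=\frac{\|\rho\|^2+\|\rho-\theta r\|^2-\theta^2\|r\|^2}{2\theta}. \tag{5.2}
$$

**Theorem 5.2 (Ergodic upper bounds).** *Let $D=\|A\|_F^2\|x_0-x^\star\|^2/(2\eta)$ and $b=\max\{1,\sqrt{2\eta}\}$.*

*(a) If $R=\iota_C$, then $\mathbb E\Phi(\bar x_K)\le\theta^2\Phi(x^\star)+\theta D/K$.*

*(b) For general $R\ge0$,*

$$
\mathbb EF(\bar x_K)-F(x^\star)\le\psi(\eta)\Phi(x^\star)+\frac{D+R(x_0)}{(2-b)K}.
$$

*Proof.* For (a), insert (5.2) into (5.1), sum over $k<K$, and use convexity of $\Phi$.

For (b), set

$$
G=\frac1K\sum_{k<K}\mathbb E[F(x_k)-F(x^\star)],\qquad Q^2=\frac1K\sum_{k<K}\mathbb E\|\rho(x_k)-r\|^2 .
$$

We have $\langle\rho,\rho-r\rangle=\Phi(x)-\Phi(x^\star)+\frac12\|\rho-r\|^2$. Summing (5.1), and using $R(x_K)\ge0$ and Minkowski's inequality, gives

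$$
G\le\frac\eta2(\|r\|+Q)^2-\frac12Q^2+\frac{D+R(x_0)}K .
$$

By (3.1), $G\ge Q^2/2$. Subtract $b-1$ times this inequality. Since $\eta<b<2$, maximizing over $Q$ yields

$$
(2-b)G-\frac{D+R(x_0)}K\le\frac\eta2(\|r\|+Q)^2-\frac b2Q^2\le\frac{\eta b}{b-\eta}\,\Phi(x^\star).
$$

Finally, $\eta b/((b-\eta)(2-b))=\psi(\eta)$, and $F$ is convex. ∎

For $R=\iota_C$ and full column rank, integrating (5.1) against $\pi$ gives

$$
\mathbb E\|\rho(X)\|^2+\mathbb E\|\rho(X)-\theta r\|^2+\frac{\theta}{\eta\beta}\,\mathbb E\|\nu\|^2\le\theta^2\|r\|^2. \tag{5.3}
$$

**Remark 5.3 (The unconstrained case).** If $R=0$, then (5.1) is an equality, $\nu=0$, and $\langle\rho,r\rangle=\|r\|^2$. Hence $\mathbb E\Phi(X)=\theta\,\Phi(x^\star)$, while $x_\infty=x^\star$. By Theorem 4.1, a constraint can raise both factors, $\theta$ and $1$, arbitrarily close to $\theta^2$.

### 5.2. Comparison with a frozen residual

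We guess the limiting residual and run an auxiliary process whose steps use the guess. If that process reproduces the guess, then so does the true method.

**Lemma 5.4 (Comparison).** *Let $A$ have full column rank. Let $\hat\rho\in\mathbb R^m$ and $G_1,\dots,G_m\in\mathbb R^n$ satisfy $\sum_ip_iG_i=\beta A^\top\hat\rho$. Suppose that the recursion*

$$
z^+=\operatorname{prox}_{\eta\beta R}(z-\eta G_i)
$$

*has an invariant law with finite second moment. For $z$ with this law, set*

$$
\delta_1=\|\rho(z)-\hat\rho\|_{L^2},\qquad \delta_2^2=\sum_i\|a_i\|^2\,\|\hat\rho_i\hat a_i-G_i\|^2 .
$$

*Then*

$$
\|\rho(x_\infty)-\hat\rho\|\le\|\rho(X)-\hat\rho\|_{L^2}\le\frac{6(\delta_1+\delta_2)}{2-\eta}.
$$

*Proof.* The first inequality is Jensen's. For the second, start both processes in their invariant laws and use the same indices. Put $\zeta=\rho(x_k)-\hat\rho$, $\zeta'=\rho(z_k)-\hat\rho$, and $w_i=\hat\rho_i\hat a_i-G_i$. Then $A(x_k-z_k)=\zeta-\zeta'$ and $\mathbb E_iw_i=0$. Nonexpansiveness gives

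$$
\|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k-\eta(\zeta_i\hat a_i+w_i)\|^2 .
$$

Let $M=\|\zeta\|_{L^2}$, which does not depend on $k$. By (3.2) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|x_{k+1}-z_{k+1}\|^2\le\mathbb E\|x_k-z_k\|^2-\eta\beta\bigl[2M^2-2M\delta_1-\eta(M+\delta_2)^2\bigr].
$$

This holds for all $k$, so the bracket cannot be positive. Thus $(2-\eta)M^2\le(2\delta_1+4\delta_2)M+2\delta_2^2$. Either $M\le\delta_2$, or $(2-\eta)M\le2\delta_1+6\delta_2$. ∎

The NNLS and Lasso examples share one block. Let $\gamma=n^{-2/3}$. For $u\in\mathbb R^n$ with entries bounded independently of $n$, set

$$
B=\gamma u\mathbf 1^\top-I,\qquad\text{so that}\qquad Bx-(u-\mathbf 1)=\mathbf 1+(\gamma\mathbf 1^\top x-1)u-x. \tag{5.4}
$$

The squared row norms of $B$ are $\alpha_j=1-2\gamma u_j+n\gamma^2u_j^2=1+O(n^{-1/3})$. Through Section 5.4, implied constants may depend on the fixed parameters but not on $n$.

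**Lemma 5.5 (Lightly loaded queues).** *Assume $\beta=\Theta(1/n)$ and $p_j=\beta\alpha_j$ for $j\le n$. Let $d=\eta^2\beta n\gamma/2$. For large $n$, the recursion*

$$
z_j^+=\max\Bigl\{0,\ z_j+\frac{\eta}{\alpha_j}\mathbb 1\{i=j\}-d\Bigr\},\qquad j=1,\dots,n, \tag{5.5}
$$

*has an invariant law with*

$$
\mathbb E\|z\|^2=O(n^{2/3}),\qquad \mathbb E(\gamma\mathbf 1^\top z-1)^2=O(n^{-2/3}).
$$

Appendix A contains the proof. A sampled coordinate jumps up and then drains slowly. Most coordinates are zero at any given time, but their sum is nearly constant. Through (5.4), this sum shifts all residuals at once.

### 5.3. Nonnegative least squares

**Proposition 5.6.** *Fix $\omega\ge0$ with $\omega^2<\frac\eta2(1-\frac\eta2)$. For even $n$, let $u_j=\frac\eta2+(-1)^j\omega$, and take*

$$
A=B,\qquad y=u-\mathbf 1,\qquad C=\mathbb R^n_+ .
$$

*For large $n$, the matrix is invertible, $x^\star=0$, $r=\mathbf 1-u$, and $\|\rho(x_\infty)-\mathbf 1\|=O(n^{1/3})$. Consequently,*

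$$
\frac{\Phi(x_\infty)}{\Phi(x^\star)}=\frac1{(1-\eta/2)^2+\omega^2}+O(n^{-1/6}). \tag{5.6}
$$

*Proof.* The matrix is invertible because $\gamma\mathbf 1^\top u=\eta n^{1/3}/2\ne1$. The $j$th entry of $\nabla\Phi(0)$ is

$$
n^{1/3}\Bigl(\frac\eta2-\frac{\eta^2}4-\omega^2\Bigr)-(1-u_j).
$$

It is positive for large $n$, so $x^\star=0$.

Let $\mathbf e_i$ denote the coordinate vectors. Apply Lemma 5.4 with

$$
\hat\rho=\mathbf 1,\qquad G_i=\tfrac\eta2\beta n\gamma\,\mathbf 1-\mathbf e_i/\alpha_i .
$$

The mean condition holds, since $\sum_ip_iG_i=\beta(\eta n\gamma/2-1)\mathbf 1=\beta A^\top\mathbf 1$. The auxiliary recursion is exactly (5.5). By (5.4) and Lemma 5.5, $\delta_1^2=O(n^{2/3})$.

Every entry of $\hat a_i-G_i$ is $O(\gamma)$, so $\delta_2^2=O(n^2\gamma^2)=O(n^{2/3})$. This proves the residual estimate. Since $\|r\|^2=n((1-\eta/2)^2+\omega^2)$, (5.6) follows. ∎

The choice $\omega=0$ gives the factor $\theta^2$. Varying $\omega$ also settles the worst error in observation space.

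**Corollary 5.7 (Prediction error).** *If $R=\iota_C$ and $A$ has full column rank, then*

$$
\|A(x_\infty-x^\star)\|^2\le\max\Bigl\{\frac\eta{2-\eta},\Bigl(\frac\eta{2-\eta}\Bigr)^2\Bigr\}\|r\|^2 .
$$

*The constant is optimal for NNLS problems of arbitrary size.*

*Proof.* Put $v=A(x_\infty-x^\star)$. By (5.3) and Jensen's inequality, $\|r+v\|^2\le\theta\langle r+v,r\rangle$. Equivalently,

$$
\|v\|^2+(2-\theta)\langle v,r\rangle\le(\theta-1)\|r\|^2 .
$$

Optimality gives $\langle v,r\rangle\ge0$. If $\theta\le2$, then $\|v\|^2\le(\theta-1)\|r\|^2$. If $\theta\ge2$, the Cauchy–Schwarz inequality gives $\|v\|\le(\theta-1)\|r\|$. Note that $\theta-1=\eta/(2-\eta)$.

In Proposition 5.6, $\|v\|^2/\|r\|^2$ tends to $(\eta^2/4+\omega^2)/((1-\eta/2)^2+\omega^2)$. The two ends of the range of $\omega$ give the two constants. ∎

### 5.4. The Lasso

A regularizer can decrease while the residual grows. It then cancels part of the restoring force. We create this effect with one additional row and one additional unknown.

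**Proposition 5.8.** *Fix $0<\tau<\sqrt{\eta/2}$. Let $u=\tau\mathbf 1$ in (5.4), and set*

$$
\lamb= n\gamma,\qquad\kappa=1+\tau-\frac\eta2,\qquad c=\lambda+\frac\kappa\gamma+1,\qquad
A=\begin{pmatrix}B&0\\ \kappa\mathbf 1^\top&1\end{pmatrix},\qquad
y=\begin{pmatrix}u-\mathbf 1\\ c\end{pmatrix},
$$

*where the first quantity is the regularization parameter $\lambda=n^{1/3}$. For $R=\lambda\|\cdot\|_1$ on $\mathbb R^{n+1}$ and large $n$,*

$$
\frac{F(x_\infty)-F(x^\star)}{\Phi(x^\star)}\ge\frac{\eta-\tau^2}{(1-\tau)^2}-O(n^{-1/6}). \tag{5.7}
$$

*Proof.* The matrix is invertible once $\lambda\tau>1$.

*The minimizer.* At the point $(0,c-\lambda)$, the residual is $((1-\tau)\mathbf 1,-\lambda)$. The last entry of $\nabla\Phi$ is $-\lambda$. Each other entry is

$$
(\lambda\tau-1)(1-\tau)-\kappa\lambda=-\lambda\Bigl(1-\frac\eta2+\tau^2\Bigr)-(1-\tau),
$$

which lies in $(-\lambda,0)$ for large $n$. Since $c-\lambda>0$, this point is $x^\star$. Thus $\Phi(x^\star)=\frac n2(1-\tau)^2+O(n^{2/3})$.

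*The limiting residual.* In Lemma 5.4, take $\hat\rho=(\mathbf 1,-\lambda)$ and

$$
G_{n+1}=\beta\lambda\bigl((\tfrac\eta2-1)\mathbf 1,\,-1\bigr),\qquad G_i=G_{n+1}-(\mathbf e_i/\alpha_i,\,0)\quad(i\le n).
$$

Then $\sum_ip_iG_i=\beta\bigl((\lambda\tau-1-\kappa\lambda)\mathbf 1,-\lambda\bigr)=\beta A^\top\hat\rho$.

The proximal map is soft-thresholding at level $\eta\beta\lambda$. From a state $(z,1)$ with $z\ge0$, the last coordinate remains $1$. The $j$th coordinate before thresholding is

$$
z_j+\frac\eta{\alpha_j}\mathbb 1\{i=j\}-d+\eta\beta\lambda .
$$

This is positive because $d=\eta^2\beta\lambda/2<\eta\beta\lambda$. Hence $z$ follows (5.5). Also $\beta=\Theta(1/n)$, so Lemma 5.5 applies.

The last entry of $\rho(z,1)-\hat\rho$ is $(\kappa/\gamma)(\gamma\mathbf 1^\top z-1)$. Its second moment is $O(n^{2/3})$. Together with (5.4), this gives $\delta_1^2=O(n^{2/3})$.

The first $n$ rows contribute $O(n^{2/3})$ to $\delta_2^2$, as before. The last row contributes at most $2\lambda^2+2\|a_{n+1}\|^2\|G_{n+1}\|^2=O(n^{2/3})$. Therefore

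$$
\|\rho(x_\infty)-\hat\rho\|=O(n^{1/3}),\qquad\Phi(x_\infty)=\frac n2+O(n^{5/6}).
$$

*The objective gap.* Write $x_\infty=(x,t)$. Summing the first $n$ entries of the residual estimate and using (5.4) gives $\gamma\mathbf 1^\top x=1+O(n^{-1/6})$. The last entry gives $t=c-\lambda-\kappa\mathbf 1^\top x+O(n^{1/3})$. Hence

$$
R(x_\infty)-R(x^\star)\ge\lambda(\mathbf 1^\top x+t-c+\lambda)=n\Bigl(\frac\eta2-\tau\Bigr)+O(n^{5/6}).
$$

Adding the difference of the losses yields $F(x_\infty)-F(x^\star)\ge\frac n2(\eta-\tau^2)-O(n^{5/6})$. ∎

*Proof of Theorem 4.2.* The upper bound is Theorem 5.2(b). For the lower bound, use Lemma 3.1 and let $n\to\infty$ in (5.7). If $\eta<1/2$, the value $\tau=\eta$ is admissible and gives $\eta/(1-\eta)$. If $\eta\ge1/2$, letting $\tau\uparrow\sqrt{\eta/2}$ gives $\eta/(\sqrt2-\sqrt\eta)^2$. ∎

The example explains the transition at $\eta=1/2$. At this stepsize, the preferred value of $\tau$ reaches the point where the zero coordinates of the Lasso solution would become active.

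### 5.5. Three equations and three unknowns

We write the exponential cone, with the sign of its first coordinate reversed, as

$$
C=\{(s,v,q):v>0,\ q\ge ve^{-s/v}\}\cup\{(s,0,q):s\ge0,\ q\ge0\}. \tag{5.8}
$$

For $0<\varepsilon<1$ and $W>0$, take

$$
A=\begin{pmatrix}\varepsilon&-\sqrt{1-\varepsilon^2}&0\\0&1&0\\0&0&W\end{pmatrix},\qquad y=\begin{pmatrix}-1\\0\\0\end{pmatrix}. \tag{5.9}
$$

The maps $T_1,T_2,T_3$ do not depend on $W$. For large $W$, the third row is used almost all the time. It returns the iterate to the ray $L=\{(s,0,0):s\ge0\}$. The next lemma shows that this return converts almost all of $v^2$ into an increase of $s^2$ when $v\ll s$.

**Lemma 5.9 (Return to the ray).** *The maps $T_3^N$ converge pointwise to a nonexpansive map $\Pi:\mathbb R^3\to L$ with $\Pi(0)=0$. If $s_0,v_0>0$, $w_0=s_0/v_0$, and $\Pi(s_0,v_0,0)=(s_\infty,0,0)$, then*

$$
s_\infty-s_0\ge\frac{v_0^2}{2(s_0+v_0)}\bigl(1-(1+w_0)e^{-w_0}\bigr).
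$$

This lemma is proved in Appendix B.

**Proposition 5.10.** *For every $\xi\in(1,\theta)$, there are $\varepsilon$ and $W$ such that (5.8)–(5.9) satisfies $\Phi(x_\infty)\ge\xi^2\Phi(x^\star)>0$.*

*Proof.* The unique solution of $Ax=y$ is $(-1/\varepsilon,0,0)\notin C$. Hence $0<\Phi(x^\star)\le\Phi(0)=1/2$.

*A deterministic fixed point.* Define a continuous map $\varphi$ by $\Pi T_1(s,0,0)=(\varphi(s),0,0)$. The first residual at $(s,0,0)$ is $h=1+\varepsilon s$. Before projection, the first row sends this point to

$$
(s_0,v_0,0)=\bigl(s-\eta\varepsilon h,\ \eta h\sqrt{1-\varepsilon^2},\ 0\bigr).
$$

Since $T_3=P_C$ on the plane $q=0$, we have $(\varphi(s),0,0)=\Pi(s_0,v_0,0)$.

At $h=\xi$, Lemma 5.9 gives, as $\varepsilon\to0$,

$$
\frac{\varphi(s)-s}{\varepsilon}\ge-\eta\xi+\frac{\eta^2\xi^2}{2(\xi-1)}+o(1).
$$

The limit of the right side is positive because $\xi<\theta$. At $h=\theta$, we have $s_0^2+v_0^2=s^2$, so $\varphi(s)\le s$. We can therefore fix a small $\varepsilon$ and a point $Z=(s^\dagger,0,0)\in L$ with

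$$
\Pi T_1Z=Z,\qquad1+\varepsilon s^\dagger>\xi .
$$

Also $T_2Z=T_3Z=Z$.

*The stationary law.* Let $X\sim\pi$. Conditioning on the last use of row 1 or 2 shows that $X$ has the law of $T_3^NT_JX'$. Here $X'\sim\pi$, $J$ is uniform on $\{1,2\}$, and $N\ge0$ is geometric with parameter $2/(2+W^2)$. These three variables are independent.

The first two rows span the $(s,v)$-plane. By (3.3), there is $c\in(0,1)$, independent of $W$, such that

$$
\mathbb E_J\|T_Jx-T_JZ\|^2\le(1-c)\|x-Z\|^2+q^2\qquad\text{for }x=(s,v,q).
$$

By (5.3), the third coordinate of $X$ has second moment at most $\theta^2/W^2$. Since $T_3$ is nonexpansive,

$$
\|X-Z\|_{L^2}\le\sqrt{1-c}\,\|X-Z\|_{L^2}+\frac\theta W+\|T_3^NT_JZ-Z\|_{L^2}.
$$

As $W\to\infty$, we have $N\to\infty$ in probability, and the last term vanishes by bounded convergence. Thus $x_\infty\to Z$. For large $W$, the first residual at $x_\infty$ exceeds $\xi$, so $\Phi(x_\infty)\ge\xi^2/2$. ∎

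*Proof of Theorem 4.1.* Theorem 5.2(a) gives the upper bound for all three classes. The lower bounds follow from Lemma 3.1, Proposition 5.6 with $\omega=0$, and Proposition 5.10. ∎

### 5.6. Balanced residuals

By (5.3), a nearly extremal problem has small residual fluctuations and small projection corrections. We now show that these cannot both be arbitrarily small when $n$ and $\Lambda$ are fixed.

*Proof of Theorem 4.3(a).* Let $X\sim\pi$, and put

$$
\zeta=\rho(X)-\theta r,\qquad\sigma^2=\beta\|r\|^2,\qquad\delta^2=\theta^2\sigma^2-\beta\,\mathbb E\|\rho(X)\|^2 .
$$

Since $\theta/\eta\ge1$, (5.3) gives $\beta\mathbb E\|\zeta\|^2\le\delta^2$ and $\mathbb E\|\nu\|^2\le\delta^2$. Write one step as

$$
X^+=X-U-V,\qquad U=\eta\theta r_i\hat a_i,\qquad V=\eta\zeta_i\hat a_i+\nu .
$$

Then $\|V\|_{L^2}\le3\delta$, and $U$ is independent of $X$.

Let $H=(\beta A^\top A)^{1/2}\preceq I$ and $\|x\|_H^2=x^\top Hx$. The vector $Y=X-x_\infty$ is centered, and

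$$
\mathbb E\|HY\|^2=\beta\,\mathbb E\|\zeta-\mathbb E\zeta\|^2\le\delta^2 .
$$

Stationarity of $\mathbb E\|Y\|_H^2$ gives

$$
\mathbb E\|U+V\|_H^2=2\,\mathbb E\langle HY,U+V\rangle=2\,\mathbb E\langle HY,V\rangle\le6\delta^2 .
$$

Hence $\mathbb E\|U\|_H^2\le(\sqrt6+3)^2\delta^2\le30\delta^2$.

For a lower bound on the same quantity, set $\Sigma=\sum_ip_ir_i^2\hat a_i\hat a_i^\top$. Then $\operatorname{tr}\Sigma=\sigma^2$ and $\Sigma\preceq\Lambda^2\sigma^2H^2$. Operator monotonicity of the square root and Jensen's inequality yield

$$
\frac{\mathbb E\|U\|_H^2}{\eta^2\theta^2}=\operatorname{tr}(H\Sigma)\ge\frac{\operatorname{tr}\Sigma^{3/2}}{\Lambda\sigma}\ge\frac{\sigma^2}{\Lambda\sqrt n}.
$$

Thus $\delta^2\ge\eta^2\theta^2\sigma^2/(30\Lambda\sqrt n)$. The claim follows from $\Phi(x_\infty)\le\mathbb E\Phi(X)$. ∎

Part (b) uses a narrow circular cone and is proved in Appendix C.

## 6. Conclusion

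For constant stepsizes and norm-proportional sampling, the neighborhood coefficient in (1.3) can be lowered to $4/(2-\eta)^2-1$, and no further. This holds throughout $0<\eta<2$. Once regularizers are allowed, the original coefficient $\eta/(1-\eta)$ is exact for $\eta\le1/2$, and a second formula takes over for larger steps.

These constants are suprema, so particular problems can have a much smaller bias. We make no optimality claim for the $1/K$ terms in Theorem 5.2. The exact constants for planar constraints and for NNLS in a fixed dimension remain open.

## Appendix A. Proof of Lemma 5.5

Fix $j$. Put $p=\beta\alpha_j$, $J=\eta/\alpha_j$, and $\xi=J\,\mathbb 1\{i=j\}-d$. We have

$$
p=\Theta(n^{-1}),\qquad d=\Theta(n^{-2/3}),\qquad -\mathbb E\xi=d-pJ=d\bigl(1+O(n^{-1/3})\bigr)>0 .
$$

Extend the indices to negative times and define

$$
z_j=\sup_{l\ge0}\sum_{k=1}^l\bigl(J\,\mathbb 1\{i_{-k}=j\}-d\bigr). \tag{A.1}
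$$

The increments are bounded and have negative mean. Hoeffding's inequality and a union bound show that $z_j$ has finite moments of all orders. The joint law of these variables is invariant for (5.5).

Let $\ell=\max\{0,-z_j-\xi\}\in[0,d]$. Then

$$
(z_j+\xi)^2=(z_j^+)^2+\ell^2,\qquad(z_j+\xi)^3=(z_j^+)^3-\ell^3 .
$$

Take expectations, using stationarity and the independence of $z_j$ and $\xi$. Since $d^2/p=O(n^{-1/3})$, the first identity gives

$$
2(d-pJ)\,\mathbb Ez_j=\mathbb E\xi^2-\mathbb E\ell^2=pJ^2\bigl(1+O(n^{-1/3})\bigr).
$$

Here $pJ^2/(2d)=1/(\alpha_jn\gamma)$. Thus $\mathbb Ez_j=(n\gamma)^{-1}(1+O(n^{-1/3}))$. The second identity gives

$$
3(d-pJ)\,\mathbb Ez_j^2=3\,\mathbb Ez_j\,\mathbb E\xi^2+\mathbb E\xi^3+\mathbb E\ell^3=O(p).
$$

Hence $\mathbb Ez_j^2=O(n^{-1/3})$, which proves the first estimate.

Now take $j'\ne j$, and truncate (A.1) at a finite value of $l$. The variable $z_j$ is nondecreasing in the independent indicators $\mathbb 1\{i_{-k}=j\}$. The conditional mean of $z_{j'}$ given these indicators is nonincreasing in them, because a time assigned to $j$ cannot be assigned to $j'$.

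Harris's inequality [9] states that a nondecreasing and a nonincreasing function of independent Bernoulli variables have nonpositive covariance. Removing the truncation gives $\operatorname{Cov}(z_j,z_{j'})\le0$. Therefore

$$
\mathbb E(\gamma\mathbf 1^\top z-1)^2\le(\gamma\,\mathbb E\mathbf 1^\top z-1)^2+\gamma^2\,\mathbb E\|z\|^2=O(n^{-2/3}).\qquad∎
$$

## Appendix B. Proof of Lemma 5.9

We have $T_3(s,v,q)=P_C(s,v,(1-\eta)q)$ and $L=C\cap\{q=0\}$. Write $X_N=T_3^NX_0=(s_N,v_N,q_N)$. For every $Z\in L$, (3.3) gives

$$
\|X_{N+1}-Z\|^2\le\|X_N-Z\|^2-\eta(2-\eta)q_N^2 .
$$

The sequence is therefore bounded, and its cluster points lie in $L$. Its distance to any cluster point is nonincreasing, so it converges. The limit map is nonexpansive and fixes $0$.

Now let $X_0=(s_0,v_0,0)$ with $s_0,v_0>0$. The vector

$$
\nu=(s_N,v_N,(1-\eta)q_N)-X_{N+1}
$$

is normal to $C$ at $X_{N+1}$. Comparison with the feasible point $(s_0,0,0)$ gives $\|\nu\|\le\|X_N-(s_0,0,0)\|\le v_0$.

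We show by induction that $s_N,v_N>0$. Since $X_{N+1}+(1,0,0)\in C$, the first entry of $\nu$ is nonpositive. Hence $s_{N+1}\ge s_N>0$.

Suppose that $v_{N+1}=0$. Then $X_{N+1}+(0,t,te^{-s_{N+1}/t})\in C$ for all $t>0$. Letting $t\downarrow0$ shows that the second entry of $\nu$ is nonpositive. But this entry equals $v_N>0$, a contradiction.

Near $X_{N+1}$, the cone is thus described by the smooth inequality $ve^{-s/v}\le q$. With $w=s_{N+1}/v_{N+1}$, we obtain

$$
\nu=\mu\bigl(-e^{-w},\ (1+w)e^{-w},\ -1\bigr),\qquad0\le\mu\le v_0 .
$$

Put $\Delta_N=v_N-v_{N+1}\ge0$. Since $w\ge w_0$,

$$
\Delta_N\le v_0(1+w_0)e^{-w_0},\qquad s_{N+1}-s_N=\frac{\Delta_Nv_{N+1}}{s_{N+1}+v_{N+1}}\le\Delta_N .
$$

In particular, $s_N+v_N$ is nonincreasing. Since $v_N\to0$, summation gives

$$
s_\infty-s_0\ge\frac{\sum_N\Delta_Nv_{N+1}}{s_0+v_0}=\frac{v_0^2-\sum_N\Delta_N^2}{2(s_0+v_0)} .
$$

Finally, $\sum_N\Delta_N^2\le v_0\sup_N\Delta_N\le v_0^2(1+w_0)e^{-w_0}$. ∎

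## Appendix C. Proof of Theorem 4.3(b)

We use $n+1$ unknowns $x=(w,s)$, which affects only the constant. Let

$$
C=\{(w,s):\|w\|\le n^{1/4}\varepsilon s\}.
$$

Take the $2n$ unit rows $(\pm\sqrt{1-\varepsilon^2}\,\mathbf e_j,\ \varepsilon)$ and $y=-\mathbf 1$. The gradient at zero is a positive multiple of $(0,1)$. Hence $x^\star=0$, $r=\mathbf 1$, and $\Lambda=1$. For small $\varepsilon$, we have $\beta\sigma_{\min}(A)^2=\varepsilon^2$.

We fix a large $n$ and then let $\varepsilon\to0$. The constants $c_1,c_2,c_3$ depend only on $\eta$, while $O(\cdot)$ may also depend on $n$. Set $t=\varepsilon s$, $t_*=\theta-1$, and $Y=\varepsilon^2\|x\|^2$. On $C$,

$$
t\ge0,\qquad t^2\le Y\le t^2(1+\varepsilon^2\sqrt n). \tag{C.1}
$$

*The drift.* The sampled residual is $\rho_i=1+t\pm\sqrt{1-\varepsilon^2}\,w_j$. Projection onto a cone is orthogonal to its correction $\nu$, so

$$
Y^+-Y=\varepsilon^2\bigl[\eta(2-\eta)\rho_i(\theta-\rho_i)-\|\nu\|^2\bigr]. \tag{C.2}
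$$

Moreover,

$$
\mathbb E_i[\rho_i(\theta-\rho_i)]=(1+t)(t_*-t)-(1-\varepsilon^2)\frac{\|w\|^2}n,\qquad\frac{\|w\|^2}n\le\frac{t^2}{\sqrt n}. \tag{C.3}
$$

Suppose $t\in[t_*/2,2t_*]$, and let $(w',s')$ be the point before projection. Then $\varepsilon s'=t+O(\varepsilon^2)>0$. Shrinking $w'$ radially produces a feasible point, so

$$
\|\nu\|\le\frac{\max\{0,\|w'\|^2-\sqrt n\,t^2\}}{2n^{1/4}t}+O(\varepsilon^2)\le c_1n^{-1/4}(1+w_j^2).
$$

The last step uses $\|w'\|^2-\|w\|^2\le2\eta|\rho_iw_j|+\eta^2\rho_i^2$. Since $n^{-1}\sum_jw_j^4\le\|w\|^4/n\le t^4$, we obtain $\mathbb E_i\|\nu\|^2\le c_2n^{-1/2}$.

By (C.2)–(C.3), there is a value $t_-=t_*-c_3n^{-1/2}$ such that the drift of $Y$ is nonnegative for $t\in[t_*/2,t_-]$. The drift is nonpositive for $t\ge t_*$. Take $n$ large enough that $t_-\ge3t_*/4$.

*Staying near equilibrium.* Start from $(0,t_*/\varepsilon)$, and let $S$ be the first time that $t$ leaves $[t_*/2,2t_*]$. Define

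$$
V(Y)=\operatorname{dist}\bigl(Y,[t_-^2,\,2t_*^2]\bigr)^2 .
$$

Before time $S$, (C.1) and the drift estimates give $V'(Y)\,\mathbb E_i[Y^+-Y]\le0$. The derivative $V'$ is $2$-Lipschitz, and $Y^+-Y=O(\varepsilon^2)$. For $k=\lceil\varepsilon^{-3}\rceil$, it follows that

$$
\mathbb EV(Y_{k\wedge S})=O(k\varepsilon^4)=O(\varepsilon).
$$

On the event $S\le k$, the value $V(Y_S)$ is bounded below by a positive constant. Markov's inequality and (C.1) now give $\mathbb P(t_k<t_--\delta)\to0$ for every $\delta>0$. Since $t_k\ge0$, we have $\liminf_{\varepsilon\to0}\mathbb Et_k\ge t_-$.

*Passing to the invariant law.* By (5.3),

$$
\varepsilon\|X\|_{L^2}\le\sqrt\beta\,\|AX\|_{L^2}\le\theta+1 .
$$

Thus (3.4) gives

$$
\varepsilon\|\mathbb Ex_k-x_\infty\|\le2\theta\bigl(1-\eta(2-\eta)\varepsilon^2\bigr)^{k/2}\to0 .
$$

The mean of the $2n$ residuals at $x_\infty$ is therefore at least $1+t_--o(1)$. For small $\varepsilon$, Jensen's inequality yields

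$$
\frac{\Phi(x_\infty)}{\Phi(x^\star)}\ge\bigl(\theta-2c_3n^{-1/2}\bigr)^2\ge\theta^2-4\theta c_3n^{-1/2}.\qquad∎
$$
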